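# Worst-case Prediction Error of Quantum Machine Learning Models under Covariate Shift and with Exact Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Jiao, Li, Lu and Yang obtain a prediction error of order $T/N$, up to logarithms, for quantum machine learning models with $T$ trainable gates and $N$ examples. Their experiments enter two regimes that their matching bounds do not cover: testing away from the training distribution, and training on exact labels. We determine the worst case in both, for models with a bounded observable and $T$ angles, each used in one Pauli rotation, when the target belongs to the model.

Suppose that the labels carry Gaussian noise and that the training distribution identifies the predictions on the test distribution. Least squares then has test error $O(1/N)$ for almost every target. However, the worst-case minimax error is $N^{-1/L}$, where $L=(T!)^2$ up to a factor exponential in $T$. Without distribution shift, the worst-case minimax error is $\Theta(\min\{1,T\log T/N\})$ even when the labels are exact. Both lower bounds use error-correcting codes to make gates that are applied once imitate gates that are applied many times.

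## I. Introduction

A quantum machine learning (QML) model is a parameterized circuit whose expectation value is fitted to labeled examples. A basic question is how its error on new inputs depends on the number $T$ of trainable gates and the number $N$ of examples. Caro et al. [2] bounded the generalization gap by $O(\sqrt{T\log T/N})$. Chen et al. [1] studied the squared prediction error of the empirical minimizer. They gave an upper bound $\tilde O(T/N)$, which hides a logarithm of $N$, and a lower bound $\Omega(T/N)$ for Gaussian label noise of fixed variance.

The two experiments in [1] suggest two ways to improve these results. In the phase recognition experiment, a circuit is trained on one line of a phase diagram and tested on a whole rectangle, and the error is still seen to decay as $1/N$. Does the upper bound survive such a *covariate shift*, as long as the training distribution determines the answer? In the curve fitting experiment, the labels are exact, so the lower bound does not apply. Can a learner do better with exact labels?

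Earlier positive results on covariate shift need more than identifiability. Caro et al. [3] assume locally scrambled ensembles, and Ge et al. [4] assume a nonsingular Fisher information. In general the rate is governed by a transfer exponent [5], which for circuits is a Łojasiewicz exponent. General bounds on such exponents [6, 7] give $T^{O(T)}$. The standard example with a large exponent is the chain $z_{i+1}=z_i^d$ [6]. Implemented directly, it needs $d$ gates per variable and gives only $2^{O(T)}$.

For exact labels, the closest result is reported by Senge [8, Sec. 10.30.1]. Circuits can shatter $\Theta(T\log T)$ inputs at constant margin, so the logarithm in [2] is necessary. Shattering at a margin does not by itself give a lower bound for exact labels, because one exact real number may reveal the whole target [9].

We answer both questions negatively, for models in which each angle drives one Pauli rotation and the target belongs to the model. Under identifiable covariate shift with Gaussian noise, the error decays as $N^{-1/L}$, and three values of $L$ must be distinguished.

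| Guarantee | $L$ that always suffices | $L$ that some model requires |
|---|---|---|
| Least squares, almost every target | $1$ | $1$ |
| Least squares, every fixed target | $4^T\,T!+1$ | $(T-1)!$ |
| Best learner, uniformly over targets | $16^T(2T)!+1$ | $((T-2)!)^2$ |

The factorial lower bounds hold for a circuit trained on an edge of a square and tested on the square. Without shift, we show that the worst-case rate is $T\log T/N$ for every noise level in $[0,1]$, including zero.

The obstacle to both lower bounds is that the output has degree one in each angle. We overcome it by letting the angles encode a codeword, so that many different gates carry information about the same quantity.

## II. Results

**Problem formulation.** A *model with $T$ angles* is a family

$$
f_\theta(x)=\langle0|U_\theta(x)^\dagger\,\mathcal O\,U_\theta(x)|0\rangle,\qquad
U_\theta(x)=V_T(x)e^{-i\theta_TP_T/2}\cdots V_1(x)e^{-i\theta_1P_1/2}V_0(x).
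$$

Here $\theta\in\mathbb T^T=(\mathbb R/2\pi\mathbb Z)^T$, the $P_j$ are Pauli strings, the $V_j(x)$ are arbitrary unitaries depending measurably on $x$, and $\|\mathcal O\|\le1$. The model is *linear* if only $V_0$ depends on $x$. We assume $T\ge2$.

A *problem* consists of a model, a training distribution $\mu$, a test distribution $\nu$ and a noise level $\sigma\in[0,1]$. As in the Gaussian denoise problem of [1], the learner receives $N$ independent examples

$$
x_i\sim\mu,\qquad y_i=f_\theta(x_i)+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,1),
$$

with noise independent of the inputs. The prediction error of a function $f$ is its excess squared loss on the test distribution. This equals $\|f-f_\theta\|_\nu^2$, where $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm.

Let $\hat\theta$ be any measurable minimizer of the empirical squared loss. Define

$$
\mathcal E_N(\theta)=\mathbb E\|f_{\hat\theta}-f_\theta\|_\nu^2,\qquad
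\mathcal M_N=\inf_{\hat f}\sup_\theta\mathbb E\|\hat f-f_\theta\|_\nu^2 .
$$

The infimum is over all learners. They know the problem, may be randomized, and may output functions outside the model.

The problem is *identifiable* if $\|f_\theta-f_{\theta'}\|_\mu=0$ implies $\|f_\theta-f_{\theta'}\|_\nu=0$. Without this condition, $\mathcal M_N$ does not tend to zero.

**Main results.** Identifiability alone gives a polynomial rate whose exponent depends only on $T$.

**Theorem 1.** *Every identifiable problem with $T$ angles satisfies the following.*

*(a) $\mathcal E_N(\theta)=O(1/N)$ for Lebesgue-almost every $\theta$.*

*(b) $\mathcal E_N(\theta)=O\big(N^{-1/(4^TT!+1)}\big)$ for every $\theta$.*

*(c) $\mathcal M_N\le\sup_\theta\mathcal E_N(\theta)=O\big(N^{-1/(16^T(2T)!+1)}\big)$.*

*The implied constants depend on the problem, and in (a) and (b) also on $\theta$.*

Our main result is that both factorials are necessary.

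**Theorem 2.** *Let $T\ge4$ and $\sigma\in(0,1]$. Let $\nu$ be uniform on $[0,\pi]^2$, and let $\mu$ be uniform on the edge $[0,\pi]\times\{0\}$.*

*(a) There is a linear model with $T$ angles for which the problem is identifiable and, for every $N\ge1$,*

$$
\mathcal M_N\ \ge\ \frac1{24}\left(\frac{\sigma^2}{N}\right)^{1/((T-2)!)^2}.
$$

*(b) There is a linear model with $T$ angles for which the problem is identifiable, and a fixed target $\theta$, such that $\mathcal E_N(\theta)=\Omega\big(N^{-1/(T-1)!}\big)$ as $N\to\infty$.*

Let $L_T$ be the infimum of those $L$ for which every identifiable problem with $T$ angles has $\mathcal M_N=O(N^{-1/L})$. Since $(2T)!\le4^T(T!)^2$, the two theorems give

$$
\frac{(T!)^2}{T^4}\le L_T\le64^T(T!)^2+1,\qquad\text{so}\qquad \ln L_T=2T\ln T+O(T).
$$

A gap between pointwise and uniform rates is familiar from finite mixture models [10]. Here, passing from a fixed target to all targets essentially squares the worst value of $L$.

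We next remove the shift and allow exact labels.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all $T\ge2$, $N\ge1$ and $\sigma\in[0,1]$. Every problem with $T$ angles and $\nu=\mu$ satisfies*

$$
\sup_\theta\mathcal E_N(\theta)\le C\min\{1,\,T\ln T/N\}.
$$

*Some such problem, with a linear model, satisfies $\mathcal M_N\ge c\min\{1,\,T\ln T/N\}$. In particular, this holds for $\sigma=0$.*

Thus the logarithm of $N$ in the upper bound of [1] can be replaced by $\ln T$ in this setting. Removing the label noise altogether gains at most a constant factor in the worst case.

## III. Discussion

Theorem 1(a) is consistent with the $1/N$ decay observed under covariate shift in [1], although that experiment does not meet all our assumptions. Theorem 2 shows that identifiability cannot turn the observation into a guarantee for all targets.

Slow extrapolation requires two ingredients. First, identifiability must rely on the nonlinear shape of the model. The hypotheses span a finite-dimensional space. If every function in that space with zero $\mu$-norm has zero $\nu$-norm, then $\|\cdot\|_\nu\le C\|\cdot\|_\mu$ there, and the rate is $O(1/N)$ uniformly. Second, the labels must be noisy. With exact labels, the test error of an identifiable problem is zero as soon as the empirical Gram matrix has the same rank as the population Gram matrix.

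Our examples use specially designed nonlocal observables, which the framework of [1] permits. We make no claim that commonly used circuits behave this way. We assume throughout that the target belongs to the model, since otherwise nonconvex classes can have slow rates even without shift [11]. The exponential factor in $L_T$ remains open.

## Methods

The lower bounds rest on two constructions. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Proposition 1.** *For every $m\ge2$ there are multi-affine polynomials $e_1,\dots,e_{m-1}$ and a linear form $w$ on $\mathbb R^m$ with the following properties.*

*(i) The functions $z_1,e_1,\dots,e_{m-1}$ vanish at the origin and form analytic coordinates near it.*

*(ii) The curve $\gamma(t)$ defined by $z_1=t$ and $e_1=\dots=e_{m-1}=0$ satisfies*

$$
\gamma_j(t)=t+O(t^2)\quad(1\le j\le m),\qquad w(\gamma(t))=t^{m!}\,(1+O(t)).
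$$

The order $m!$ is the largest possible, because the multihomogeneous Bézout bound for $m$ multi-affine equations is $m!$. The proof runs the classical chain of powers inside a nested sequence of Reed–Solomon codes. It uses an explicit case of a known fact: on a linear code, products of $d$ distinct coordinates span all forms of degree $d$ when $d$ is at most the minimum distance [12].

Let $m_T$ be the largest number of inputs on which a model with $T$ angles can take every pattern of the exact values $\pm1$.

**Proposition 2.** *As $T\to\infty$, $m_T=(\tfrac12+o(1))\,T\log_2T$.*

The lower bound uses a code in which each symbol can be recovered from many disjoint sets of other symbols, an idea from private information retrieval [13]. The upper bound combines approximate programming of gates [14] with Nayak's bound [15].

**Proof sketch of Theorem 1.** A local packing bound controls the error under $\mu$. To pass to $\nu$, we maximize the test error minus $\lambda$ times the error under $\mu$. The maximum is an algebraic function of $\lambda$. Counting critical points bounds its degree, and hence how slowly it can tend to zero. See Appendix C.

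**Proof sketch of Theorem 2.** One angle selects between two copies of the curve $\gamma$. We arrange that the point $t$ on the first copy is confused with the point $w(\gamma(t))$ on the second. The two differ on the training distribution only through $w(\gamma(w(\gamma(t))))$, which has order $t^{(m!)^2}$. See Appendix D.

**Proof sketch of Theorem 3.** The upper bound is the first step of Theorem 1. For the lower bound, Proposition 2 supplies independent exact labels, and those of unseen inputs cannot be predicted. See Appendix E.

## Appendix A: Preliminaries

Conjugation by $e^{-i\theta_jP_j/2}$ is affine in $(\cos\theta_j,\sin\theta_j)$. Therefore

$$
f_\theta(x)=\sum_{k\in\{0,1,2\}^T}c_k(x)\prod_{j=1}^T\chi_{k_j}(\theta_j),\qquad(\chi_0,\chi_1,\chi_2)=(1,\cos,\sin),\tag{A1}
$$

with bounded measurable coefficients $c_k$. The constants $c$ and $C$ may change from line to line. We use five published results.

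**Warren's bound [16].** Any $r\ge T$ real polynomials of degree at most $d$ in $T$ variables realize at most $(4edr/T)^T$ sign vectors in $\{\pm1\}^r$.

**Dudley's inequality [17, Thm. 8.1.6].** Suppose that a separable process satisfies $\|X_g-X_{g'}\|_{\psi_2}\le\rho(g,g')$ on a set of $\rho$-diameter $\delta$ with covering numbers $\mathcal N(\varepsilon)$. With probability at least $1-2e^{-u^2}$,

$$
\sup_{g,g'}|X_g-X_{g'}|\le C\Big(\int_0^\infty\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon+u\delta\Big).
$$

**The Bernstein–Kushnirenko bound [18].** A system of $n$ Laurent polynomials with exponents in a lattice polytope $\Lambda\subset\mathbb R^n$ has at most $n!\operatorname{vol}(\Lambda)$ isolated zeros in $(\mathbb C^*)^n$.

**Generic smoothness [19, Ch. 7].** Let $\psi$ be a semialgebraic map on a semialgebraic set $Y$ of dimension $r$. There is a relatively closed semialgebraic $Y_0\subset Y$ of dimension less than $r$ such that $Y\setminus Y_0$ is a $C^1$ submanifold on which $\psi$ is $C^1$.

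**Nayak's bound [15].** Suppose that $m$ bits are encoded in $n$ qubits so that any chosen bit can be recovered with probability at least $1-\delta>1/2$. Then $n\ge(1-H_2(\delta))m$, where $H_2$ is the binary entropy.

## Appendix B: The two coding constructions

### 1. Proof of Proposition 1

For $z\in\mathbb R^m$, let $Q_z$ be the polynomial of degree less than $m$ with $Q_z(j)=z_j$ for $j=1,\dots,m$. Write it in Newton form,

$$
Q_z(a)=\sum_{i=1}^mu_i\prod_{l=1}^{i-1}(a-l).
$$

Then $u_1,\dots,u_m$ are linear coordinates on $\mathbb R^m$. We have $u_1=z_1$, and each $z_j-u_1$ is a linear combination of $u_2,\dots,u_m$.

For $1\le i\le m-1$, put $d_i=m-i+1$ and define

$$
D_i(z)=\frac{\det\big[\,1,\ j,\ \dots,\ j^{i-2},\ \ z_j,\ jz_j,\ \dots,\ j^{m-i}z_j\,\big]_{j=1}^m}{\det\big[\,1,\ j,\ \dots,\ j^{m-1}\big]_{j=1}^m}.
$$

The brackets list the entries of row $j$, and the first group of columns is empty when $i=1$. The variable $z_j$ occurs only in row $j$, so $D_i$ is multi-affine. Exactly $d_i$ columns depend on $z$, each linearly, so $D_i$ is homogeneous of degree $d_i\ge2$.

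Suppose that $u_{i+1}=\dots=u_m=0$. Then $Q_z$ has degree at most $i-1$, and its coefficient of $a^{i-1}$ is $u_i$. The columns of the numerator are the values at $a=1,\dots,m$ of

$$
1,\ a,\ \dots,\ a^{i-2},\quad Q_z(a),\ aQ_z(a),\ \dots,\ a^{m-i}Q_z(a).
$$

In the monomial basis these polynomials have a triangular coefficient matrix. Its diagonal consists of $i-1$ ones followed by $d_i$ copies of $u_i$. Hence $D_i=u_i^{d_i}$ on this subspace. It follows that on all of $\mathbb R^m$,

$$
D_i=u_i^{d_i}+\sum_{l>i}u_lR_{il}(u),\tag{B1}
$$

where each $R_{il}$ is homogeneous of degree $d_i-1\ge1$.

Set

$$
e_i=u_{i+1}-D_i,\qquad w=u_m .
$$

The differential of $e_i$ at the origin is $du_{i+1}$, so the inverse function theorem gives (i).

Along $\gamma$, every coordinate is $O(t)$, and (B1) gives

$$
u_{i+1}=u_i^{d_i}+\sum_{l>i}u_l\cdot O(t).
$$

We claim that $u_{i+1}=u_i^{d_i}(1+O(t))$, and prove this by downward induction on $i$. For $i=m-1$ the sum involves only $u_m$, and we move it to the left side. For smaller $i$, the induction hypothesis gives $|u_l|=O(|u_{i+1}|)$ for all $l>i$. The sum is then $u_{i+1}\cdot O(t)$, and the claim follows in the same way.

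Since $u_1=t$ and $d_1\cdots d_{m-1}=m!$, we obtain $u_m=t^{m!}(1+O(t))$. Also $u_l=O(t^2)$ for $l\ge2$, so $\gamma_j(t)=t+O(t^2)$. This proves (ii). ∎

### 2. Proof of Proposition 2

**Lower bound.** Let $q$ be prime, and let $K$ be a power of two with $2\le K\le q$. Fix $K-1$ distinct slopes in the plane $\mathbb F_q^2$. Take one qubit for each point and one for each line with one of these slopes. This makes $q^2+(K-1)q$ qubits.

The trainable layer applies one $R_Z$ gate to each qubit. Up to a global phase, it multiplies a basis state $|s\rangle$ by $e^{i\langle s,\theta\rangle}$. Given a symbol $a_p\in\{0,\dots,K-1\}$ for each point $p$, choose the angles

$$
\theta_p=2\pi a_p/K,\qquad\theta_\ell=\sum_{p\in\ell}\theta_p .
$$

Fix a point $p$, and let $\ell_1,\dots,\ell_{K-1}$ be the chosen lines through it. Let $s_{p,0}$ be the string with all point bits equal to $1$ and all line bits equal to $0$. Obtain $s_{p,k}$ from $s_{p,k-1}$ by switching on the bit of $\ell_k$ and switching off the bits of the points in $\ell_k\setminus\{p\}$. The sets $\ell_k\setminus\{p\}$ are disjoint, so no bit is switched twice. The $K$ strings are distinct, and

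$$
\langle s_{p,k}-s_{p,k-1},\theta\rangle=\theta_{\ell_k}-\sum_{p'\in\ell_k\setminus\{p\}}\theta_{p'}=\theta_p .
$$

Up to a global phase, the layer therefore maps

$$
\frac1{\sqrt K}\sum_{k=0}^{K-1}|s_{p,k}\rangle\ \longmapsto\ \frac1{\sqrt K}\sum_{k=0}^{K-1}e^{2\pi ika_p/K}|s_{p,k}\rangle=:|p;a_p\rangle .
$$

For fixed $p$, the states $|p;a\rangle$ with $0\le a<K$ are orthonormal.

The inputs are the pairs $x=(p,r)$ with $1\le r\le\log_2K$. The encoding prepares the state on the left and writes $(p,r)$ in a separate register. The observable is

$$
\mathcal O=\sum_{p,r}|p,r\rangle\langle p,r|\otimes\sum_{a=0}^{K-1}(-1)^{\operatorname{bit}_r(a)}|p;a\rangle\langle p;a| .
$$

It has norm one, and $f_\theta(p,r)=(-1)^{\operatorname{bit}_r(a_p)}$. This linear model therefore takes all sign patterns exactly on $q^2\log_2K$ inputs.

For large $T$, let $q$ be the largest prime with $q^2(1+1/\ln q)\le T$. Let $K$ be the largest power of two not exceeding $q/\ln q$. Unused angles act on idle qubits. The prime number theorem gives $q^2=(1-o(1))T$, and hence $q^2\log_2K=(\frac12-o(1))T\log_2T$.

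**Upper bound.** Up to a global phase, $e^{-i\vartheta P/2}=\Pi_++e^{i\vartheta}\Pi_-$, where $\Pi_\pm$ are the eigenprojectors of $P$. Consider the program state

$$
|\pi_\vartheta\rangle=\sqrt{2/D}\,\sum_{k=0}^{D-1}\sin(\pi k/D)\,e^{ik\vartheta}|k\rangle\in\mathbb C^D .
$$

For the shift $S|k\rangle=|k-1\bmod D\rangle$, we have $\langle\pi_\vartheta|S|\pi_\vartheta\rangle=e^{i\vartheta}\cos(\pi/D)$.

Apply the fixed unitary $\Pi_+\otimes I+\Pi_-\otimes S$ and discard the program. The resulting channel is the desired gate, followed by an error $P$ with probability $(1-\cos(\pi/D))/2\le\pi^2/(4D^2)$.

Let $D$ be the least power of two above $\sqrt{T\ln T}$. Encode each of the $2^{m_T}$ patterns by the $T$ program states of angles that realize it. To recover the bit at input $x$, run the circuit on $x$ using the programs, and measure $\{(I\pm\mathcal O)/2\}$. The answer is correct unless an error occurs, which has probability $\delta=O(1/\ln T)$. Nayak's bound gives

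$$
m_T\le\frac{T\log_2D}{1-H_2(\delta)}=\Big(\frac12+o(1)\Big)T\log_2T.\qquad∎
$$

## Appendix C: Proof of Theorem 1

### 1. Error under the training distribution

The first lemma combines Dudley's random separation argument with Warren's bound. Warren's bound was applied to circuits in [20], and related covering bounds for polynomial images appear in [21].

**Lemma 1.** *Let $\rho$ be a probability measure on the inputs, and let $0<\varepsilon\le R$. If $J$ hypotheses lie in an $L^2(\rho)$ ball of radius $R$ and have pairwise distances at least $\varepsilon$, then*

$$
\ln J\le2T\ln(305\,TR/\varepsilon).
$$

*Proof.* We may assume that $y=(\ln J)/T\ge1$. Let $f_0$ be the center of the ball. Associate with each hypothesis $f$ the vector $(f-f_0,R)$ in a finite-dimensional Euclidean space.

Two of these vectors have lengths at most $\sqrt2R$ and span a parallelogram of area at least $\varepsilon R$. Their angle is therefore at least $\varepsilon/(2R)$. A uniformly random hyperplane through the origin separates them with probability at least $\varepsilon/(2\pi R)$. By a union bound, some

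$$
r=\lceil4\pi(R/\varepsilon)\ln J\rceil
$$

hyperplanes avoid all $J$ vectors and separate every pair. Note that $T\le r\le14(R/\varepsilon)Ty$.

Substitute $t_j=\tan((\theta_j-a)/2)$, with $a$ chosen so that these values are finite for all $J$ hypotheses. By (A1), an affine functional of $f_\theta$, multiplied by $\prod_j(1+t_j^2)$, is a polynomial in $t$ of degree at most $2T$. Warren's bound gives $J\le(8er)^T$. Hence

$$
y\le\ln(305\,TR/\varepsilon)+\ln y\le\ln(305\,TR/\varepsilon)+y/2.\qquad∎
$$

**Lemma 2.** *For every problem and every target, $\mathbb E\|f_{\hat\theta}-f_\theta\|_\mu^2\le C\,T\ln T/N$, with $C$ absolute.*

*Proof.* We use the offset method of [22]. Let $\mathcal G=\{f_{\theta'}-f_\theta:\theta'\in\mathbb T^T\}$, and let $\|\cdot\|_N$ be the empirical $L^2$ norm. Condition on the inputs.

Consider a process on $\mathcal G$ with $X_0=0$ and $\|X_g-X_{g'}\|_{\psi_2}\le C\|g-g'\|_N/\sqrt N$. Put $R_0=\sqrt{T\ln T/N}$. We claim that

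$$
\mathbb E\sup_{g\in\mathcal G}\big(X_g-\|g\|_N^2\big)\le CR_0^2.\tag{C1}
$$

Let $R_j=2^jR_0$ and $Z_j=\sup\{X_g:\|g\|_N\le R_j\}\ge0$. Lemma 1 and Dudley's inequality give $\mathbb EZ_j^4\le C(R_jR_0)^4$. The supremum in (C1) is at most

$$
Z_0+\sum_{j\ge1}(Z_j-R_j^2/4)_+ .
$$

Since $(Z-a)_+\le Z^4/a^3$, the $j$th term has expectation at most $C4^{-j}R_0^2$. This proves (C1).

Let $\hat g=f_{\hat\theta}-f_\theta$. Optimality of $\hat\theta$ gives $\|\hat g\|_N^2\le\frac{2\sigma}N\sum_i\xi_i\hat g(x_i)$, and thus

$$
\|\hat g\|_N^2\le\frac{4\sigma}N\sum_i\xi_i\hat g(x_i)-\|\hat g\|_N^2 .
$$

By (C1), $\mathbb E\|\hat g\|_N^2\le CR_0^2$.

To change norms, write

$$
\|g\|_\mu^2-3\|g\|_N^2=2\big(\|g\|_\mu^2-\|g\|_N^2\big)-\big(\|g\|_\mu^2+\|g\|_N^2\big).
$$

By Jensen's inequality, replacing $\mu$ with an independent sample can only increase the expected supremum. The last bracket is then invariant under exchanges between the two samples. Symmetrization with random signs $\epsilon_i$ gives

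$$
\mathbb E\sup_g\big(\|g\|_\mu^2-3\|g\|_N^2\big)\le2\,\mathbb E\sup_g\Big(\frac2N\sum_i\epsilon_ig(x_i)^2-\|g\|_N^2\Big).
$$

Since $|g^2-g'^2|\le4|g-g'|$, (C1) bounds the right side by $CR_0^2$. Combining the two estimates proves the lemma. ∎

### 2. A Łojasiewicz inequality on the torus

**Lemma 3.** *Let $F,G\ge0$ be trigonometric polynomials on $\mathbb T^n$ of degree at most two in each angle. Suppose that $F$ has a zero and that $G$ vanishes wherever $F$ does. Put $d=4^nn!$. Then $G\le C_{F,G}\,F^{1/(d+1)}$.*

*Proof.* Let $W$ be the real vector space of trigonometric polynomials of degree at most two in each angle. Its complexification $W_{\mathbb C}$ consists of the Laurent polynomials in $\zeta_j=e^{i\theta_j}$ with exponents in $[-2,2]^n$. Define

$$
Z=\{(h,\zeta)\in W_{\mathbb C}\times(\mathbb C^*)^n:\ \zeta_j\partial_jh(\zeta)=0\ \text{for all }j\}.
$$

For each $\zeta$, these $n$ linear conditions on $h$ are independent, as the polynomials $h=\zeta_j$ show. So $Z$ is a vector bundle over $(\mathbb C^*)^n$. In particular it is irreducible, and its dimension is $\dim W_{\mathbb C}$.

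Every $h\in W$ has a maximum on the torus, and this is a critical point. Since $W$ is Zariski dense in $W_{\mathbb C}$, the projection $Z\to W_{\mathbb C}$ is dominant. Its general fiber is therefore finite, with cardinality equal to the degree of the extension of function fields. By the Bernstein–Kushnirenko bound, this degree is at most $d$.

Take the minimal polynomial of the function $h(\zeta)$ in this extension and clear its denominators. We obtain a nonzero polynomial $\Delta(h,y)$, of degree at most $d$ in $y$, with $\Delta(h,h(\zeta))=0$ on $Z$. Consequently,

$$
\Delta(h,\max h)=0\qquad\text{for all }h\in W.\tag{C2}
$$

Put $\varphi(\lambda)=\max(G-\lambda F)$. The polynomial $\Delta(G-\lambda F,y)$ might vanish identically, so we perturb. Choose $k\in W$ with $\Delta(G+k,\cdot)\not\equiv0$. Then $\Delta(G-\lambda F+\varepsilon k,y)$ is a nonzero polynomial in $(\varepsilon,\lambda,y)$. Let $\varepsilon^j\Delta_0(\lambda,y)$ be its lowest nonzero term in $\varepsilon$. Apply (C2), divide by $\varepsilon^j$, and let $\varepsilon\to0$. Since the maximum is continuous in $h$, we get

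$$
\Delta_0(\lambda,\varphi(\lambda))=0 .
$$

For $\lambda\ge0$ we have $0\le\varphi(\lambda)\le\max G$. At a maximizer, $\lambda F\le G$, so $F\to0$ along maximizers as $\lambda\to\infty$. By compactness and the hypothesis on zeros, $G\to0$ along them as well. Hence $\varphi(\lambda)\to0$.

Let $p(y)\not\equiv0$ be the coefficient of the highest power of $\lambda$ in $\Delta_0$. Then $|p(\varphi(\lambda))|\le C/\lambda$ for $\lambda\ge1$. Since $\deg p\le d$, we have $|p(y)|\ge c|y|^d$ near zero. Thus $\varphi(\lambda)\le C\lambda^{-1/d}$ for large $\lambda$. As $\varphi$ is bounded, this holds for all $\lambda>0$ after increasing $C$.

At every point of the torus, therefore, $G\le\lambda F+C\lambda^{-1/d}$. Where $F>0$, take $\lambda=F^{-d/(d+1)}$. ∎

### 3. Completion of the proof

Let $F=\|f_{\theta'}-f_\theta\|_\mu^2$ and $G=\|f_{\theta'}-f_\theta\|_\nu^2$. By (A1) and identifiability, they satisfy the hypotheses of Lemma 3. For (b), fix $\theta$ and take $n=T$. For (c), let both arguments vary and take $n=2T$. In each case Jensen's inequality gives

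$$
\mathcal E_N(\theta)\le C\big(\mathbb E\|f_{\hat\theta}-f_\theta\|_\mu^2\big)^{1/(d+1)},
$$

and Lemma 2 yields the claim.

For (a), let $A(\theta)$ and $B(\theta)$ be the classes of $f_\theta$ in $L^2(\mu)$ and $L^2(\nu)$. By (A1), these are polynomial maps from the torus into finite-dimensional spaces. Identifiability gives $B=\psi\circ A$ for a bounded semialgebraic map $\psi$ on $Y=A(\mathbb T^T)$. Let $r=\dim Y$, and take $Y_0$ from generic smoothness.

The maximal rank of $dA$ is $r$. It is attained on a dense open set, because $A$ is analytic and the torus is connected. So the image of any nonempty open set has dimension $r$ and cannot lie in $Y_0$. The semialgebraic set $A^{-1}(Y_0)$ thus has empty interior, and hence measure zero.

For $\theta$ outside this set, $\|\psi(y)-\psi(A(\theta))\|\le C_\theta\|y-A(\theta)\|$ for all $y\in Y$. This holds near $A(\theta)$ by smoothness, and elsewhere by boundedness. Lemma 2 now gives (a). ∎

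## Appendix D: Proof of Theorem 2

### 1. The model

Fix $m\ge2$ and take $e_i$, $w$ and $\gamma$ from Proposition 1. Write $L=m!$, $e=(e_1,\dots,e_{m-1})$ and $\omega(t)=w(\gamma(t))$. Choose $\eta>0$ so small that:

- every $z\in[0,\eta]^m$ with $e(z)=0$ equals $\gamma(z_1)$;
- $\omega$ is strictly increasing on $[0,\eta]$, with $0\le\omega(t)\le2t^L$;
- $|w(z)-\omega(z_1)|\le C|e(z)|$ on $[0,\eta]^m$.

The last property holds because $w$ is smooth in the coordinates $(z_1,e)$.

Since $\gamma_j(t)=t+O(t^2)$, there is $t_0\in(0,1/2]$ with $\gamma([0,t_0])\subset[0,\eta]^m$. As $2t_0^{L-1}\le1$,

$$
\omega(t_0\tau)\le t_0\tau^L\qquad(0\le\tau\le1).\tag{D1}
$$

The model has $m+2$ angles $\theta_1,\dots,\theta_m,\alpha,\beta$. Put

$$
z_j=\eta\,\frac{1-\cos\theta_j}2,\qquad s=\frac{1+\cos\alpha}2,\qquad e_0=\sin\alpha,\qquad v=\cos\beta .
$$

Let $K=2m+2$. Define a feature vector $\Phi=(\Phi_0,\dots,\Phi_K)$. Its first $2m$ entries are $e_i$ and $ve_i$ for $0\le i\le m-1$. Its last three entries are

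$$
\Phi_{\rm link}=s\,w(z)+(1-s)z_1,\qquad\Phi_{\rm end}=(1-s)\,w(z),\qquad\Phi_{\rm out}=v-sz_1/t_0 .
$$

Every feature is a real linear combination of products of sines and cosines of distinct angles. For each angle $\vartheta$, prepare one qubit in the state $R_Y(\vartheta)|0\rangle$. In this state $\langle Z\rangle=\cos\vartheta$ and $\langle X\rangle=\sin\vartheta$. Each $\Phi_k$ is therefore the expectation of a fixed Hermitian operator $O_k$. Choose $\kappa\in(0,1]$ with $\|\kappa O_k\|\le1$ for all $k$.

Encode $x=(x_1,x_2)$ in one qubit $R_Y(x_2)|0\rangle$ and $K$ qubits $R_Y(x_1)|0\rangle$. Let $\Pi_k$ project the latter onto Hamming weight $k$. The observable

$$
\mathcal O=|0\rangle\langle0|\otimes\sum_{k=0}^K\Pi_k\otimes\kappa O_k+|1\rangle\langle1|\otimes I\otimes Z_\beta
$$

has norm at most one. The resulting linear model is

$$
f_\theta(x)=\kappa\cos^2(x_2/2)\sum_{k=0}^Kb_k(x_1)\Phi_k(\theta)+v\sin^2(x_2/2),
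$$

where $b_k(x_1)=\binom Kk\sin^{2k}(x_1/2)\cos^{2(K-k)}(x_1/2)$. These Bernstein functions are linearly independent and take values in $[0,1]$.

The average of $(a\cos^2(x_2/2)+b\sin^2(x_2/2))^2$ over $x_2\in[0,\pi]$ is $(3a^2+2ab+3b^2)/8$, which is at least $b^2/3$. Hence

$$
\|f_\theta-f_{\theta'}\|_\nu^2\ge(v-v')^2/3.\tag{D2}
$$

**Lemma 4.** *The problem is identifiable.*

*Proof.* If $\|f_\theta-f_{\theta'}\|_\mu=0$, then $\Phi(\theta)=\Phi(\theta')$. It suffices to show that $v=v'$.

If some $e_i$ with $0\le i\le m-1$ is nonzero, this follows from the features $e_i$ and $ve_i$. Otherwise $s,s'\in\{0,1\}$, and $z=\gamma(t)$ and $z'=\gamma(t')$ for some $t,t'\in[0,\eta]$. By $\Phi_{\rm out}$, it suffices to show that $st=s't'$. Up to symmetry there are three cases.

- If $s=s'=0$, both sides vanish.
- If $s=s'=1$, then $\Phi_{\rm link}$ gives $\omega(t)=\omega(t')$, so $t=t'$.
- If $s=1$ and $s'=0$, then $\Phi_{\rm end}$ gives $\omega(t')=0$, so $t'=0$. Then $\Phi_{\rm link}$ gives $\omega(t)=t'=0$, so $t=0$. ∎

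### 2. The minimax lower bound

Take $m=T-2$. For $\tau\in(0,1]$, put $t=t_0\tau$ and $t'=\omega(t)\le t_0$. Consider the two targets

$$
\theta:\ (s,z,v)=(1,\gamma(t),\tau),\qquad\qquad\theta':\ (s,z,v)=(0,\gamma(t'),0).
$$

For both, the first $2m$ features and $\Phi_{\rm out}$ vanish, and $\Phi_{\rm link}=t'$. They differ only in $\Phi_{\rm end}$. Applying (D1) twice shows that this difference is $\omega(\omega(t))\le\tau^{L^2}$. Together with (D2), this gives

$$
\|f_\theta-f_{\theta'}\|_\mu^2\le\tau^{2L^2},\qquad\|f_\theta-f_{\theta'}\|_\nu^2\ge\tau^2/3 .
$$

Choose $\tau$ with $\tau^{2L^2}=\sigma^2/N$. The Kullback–Leibler divergence between the two sample laws is $N\|f_\theta-f_{\theta'}\|_\mu^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Every function $f$ satisfies $\|f-f_\theta\|_\nu^2+\|f-f_{\theta'}\|_\nu^2\ge\tau^2/6$. Integrate this over the common part of the two laws, which has mass at least $1/2$. The two expected errors of any learner then sum to at least $\tau^2/12$. Therefore

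$$
\mathcal M_N\ge\frac{\tau^2}{24}=\frac1{24}\Big(\frac{\sigma^2}N\Big)^{1/L^2}.
$$

This proves (a).

### 3. The lower bound at a fixed target

Take $m=T-1$ and freeze $\alpha=0$, so that $s=1$ and $T$ angles remain. This submodel is still identifiable. Take the target with $z=0$ and $v=0$, for which $\Phi=0$ and $f_\theta=0$. Constants below may depend on the problem.

Let $\Gamma_N$ be the empirical Gram matrix of the functions $\kappa b_k$. It converges almost surely to a positive definite matrix $\Gamma$. For large $N$, the event $\Gamma/2\preceq\Gamma_N\preceq2\Gamma$ has probability at least $1/2$. Condition on inputs in this event.

Up to an additive constant, the empirical loss is $(\Phi-Y)^{\mathsf T}\Gamma_N(\Phi-Y)$, where $Y$ is the unconstrained least squares estimate of the feature vector. The vector $\sqrt N\,Y$ has law $\mathcal N(0,\sigma^2\Gamma_N^{-1})$.

Let $\mathbf a$ be the unit vector in the coordinate $\Phi_{\rm link}$. For fixed $\delta>0$, the event

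$$
|Y-\mathbf a/\sqrt N|\le\delta/\sqrt N
$$

has conditional probability bounded below independently of $N$.

For large $N$, the model attains the feature vector $\mathbf a/\sqrt N$. Indeed, take $t\le t_0$ with $\omega(t)=1/\sqrt N$, and set $z=\gamma(t)$ and $v=t/t_0$. Comparing losses on the above event, every empirical minimizer satisfies

$$
|\Phi(\hat\theta)-\mathbf a/\sqrt N|\le C\delta/\sqrt N,
$$

with $C$ independent of $\delta$. In particular, $w(\hat z)\ge(1-C\delta)/\sqrt N$ and $|e(\hat z)|\le C\delta/\sqrt N$.

For a small enough fixed $\delta$, the choice of $\eta$ gives

$$
2\hat z_1^L\ge\omega(\hat z_1)\ge\frac1{2\sqrt N}.
$$

The feature $\Phi_{\rm out}$ then gives $\hat v\ge\hat z_1/t_0-C\delta/\sqrt N\ge cN^{-1/(2L)}$ for large $N$. By (D2), the test error is at least $cN^{-1/L}$ with probability bounded below. This proves (b). ∎

## Appendix E: Proof of Theorem 3

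The upper bound follows from Lemma 2 and the trivial bound $\|f_{\hat\theta}-f_\theta\|_\mu^2\le4$.

For the lower bound, Appendix B.2 gives a linear model with $T$ angles that takes every sign pattern exactly on $m\ge cT\ln T$ inputs. For bounded $T$, one input with output $\cos\theta_1$ suffices after decreasing $c$. Add one more input on which every hypothesis vanishes, by adding a zero block to the observable.

Give each of the $m$ inputs the mass $p=\min\{1/m,\,1/(N+1)\}$, and put the remaining mass on the extra input. Draw the target pattern uniformly from $\{\pm1\}^m$.

Each of the $m$ inputs is absent from the sample with probability $(1-p)^N\ge1/e$. Given that it is absent, its target value is a uniform sign independent of the sample. Any prediction there has expected squared error at least one. This holds for every noise level, including $\sigma=0$. Hence

$$
\mathcal M_N\ \ge\ \frac{mp}e=\frac1e\min\Big\{1,\frac m{N+1}\Big\}\ \ge\ c\min\Big\{1,\frac{T\ln T}N\Big\}.\qquad∎
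$$
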